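# Short-lived High-volume Selection: The Optimal Pass–Memory Trade-off in Random-Order Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that scans a large data set meets items that (i) are too numerous to store and (ii) disappear as soon as they have been read. We study selection in this setting, a problem posed by Munro and Paterson (1980). A stream of $n$ numbers arrives in random order and can be read $p$ times. How much memory is needed to find its median? The optimal exponent has been known only for $p=1$. For two passes, the best bounds were roughly $n^{1/10}$ and $n^{1/4}$. We show that the answer is $\tilde\Theta(n^{1/(2^{p+1}-2)})$ for every $p$. More generally, finding an item whose rank differs from $k\le (n+1)/2$ by less than $\Delta$ takes memory $\tilde\Theta\big(1+\Delta^{-1}(k/\Delta)^{1/(2^{p+1}-2)}\big)$. Our algorithm parallels the survivor-counting argument of Jia et al. (2023) for short-lived bandits, with memory in the role of the exploration budget. We complement it with a lower bound that holds for all randomized algorithms.

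## 1. Introduction

Finding a median with little memory is one of the oldest problems about data streams. Its difficulty depends on the order of arrival and on the number of passes. When the order is *adversarial*, the problem is well understood: $p$ passes require about $n^{1/p}$ memory. When the order is *random* and there is a *single pass*, it is also well understood, and the answer is about $\sqrt n$. Both results go back to Munro and Paterson (1980).

The remaining case is a random order with several passes. It arises whenever a file of independent observations is scanned repeatedly. Munro and Paterson conjectured that about $\log\log n$ passes then suffice with very little memory. Guha and McGregor (2009) proved this, and Chakrabarti et al. (2008) showed that this order of growth is necessary. However, to our knowledge, the memory required by $p$ passes has not been determined for any fixed $p\ge2$.

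This question has an analogue in the short-lived bandits of Jia et al. (2023). The two problems share three features.

- **Many Short-lived Items:** Only a small fraction of the items can receive attention, and an item that is not kept is lost for the rest of the pass.
- **Few Rounds of Feedback:** The exact rank of a stored item becomes available only one full pass after it was stored.
- **Random Instances:** The ranks of arriving items are spread evenly. The width of a confidence interval therefore determines how many arrivals fall inside it.

Jia et al. use the third feature in a feedback loop. A narrow confidence interval leaves few surviving arms, each survivor then receives more of the budget, and the next interval is narrower still. We show that the same loop gives the optimal memory for selection. Throughout, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n$.

### 1.1. Our Contributions

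Let $\theta_p:=1/(2^{p+1}-2)$.

1. **A Better Algorithm.** We find the item of rank $k$ in $p$ passes with $\tilde O(k^{\theta_p})$ memory (Theorem 1). The algorithm is deterministic and only compares items. It has two main components.

   (a) **Survivor Counting.** With memory $s$, each pass reduces the number of survivors from $W$ to about $\sqrt{W/s}$.

   (b) **Pipelining.** New items are stored along a geometric grid within every pass. Their ranks are estimated from the items stored at the same point of the previous pass.

2. **A Matching Lower Bound.** Every $p$-pass algorithm needs $\Omega(p^{-7/2}k^{\theta_p})$ bits (Theorem 2).

3. **The Full Trade-off.** Both bounds extend to any rank tolerance $\Delta$. With polylogarithmic memory, the optimal rank error is $\tilde\Theta(k^{1/(2^{p+1}-1)})$. We also determine the number of passes needed for the median up to an additive constant (Corollary 1).

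**Table 1.** Exponent of $n$ in the memory needed for the exact median.

| Passes | 1 | 2 | 3 | $p$ |
|---|---|---|---|---|
| Earlier upper bounds, at best | $1/2$ | $1/4$ | $1/8$ | $2^{-p}$ |
| Earlier lower bounds | $1/2$ | $1/10$ | $1/34$ | $1/((p-1)2^{p+1}+2)$ |
| **This work, both bounds** | $1/2$ | $\mathbf{1/6}$ | $\mathbf{1/14}$ | $1/(2^{p+1}-2)$ |

## 2. Literature Review

We discuss streaming selection in Section 2.1 and elimination algorithms in Section 2.2.

### 2.1. Selection in Random-Order Streams

**Exact Selection.** Munro and Paterson (1980) gave a $p$-pass algorithm with $O(n^{1/(2p)})$ storage. In the exact case, our last pass follows their method of storing plausible candidates and counting the rest. Guha and McGregor (2009) narrow an interval of candidates by repeatedly sampling an item and estimating its rank. Each of their passes takes roughly a square root of the number of candidates, which corresponds to an exponent of $2^{-p}$ at best. Qiao and Zhang (2025) find the item of rank $k$ in one pass with $O(\sqrt k)$ words.

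**Approximate Selection.** For one pass, Guha and McGregor (2009) proved that rank error $\Delta$ requires memory of order $\sqrt{n/\Delta^3}$, up to logarithmic factors. McGregor and Valiant (2012) attained error $n^{1/3+o(1)}$ with a constant number of words. We borrow their idea of continuing to replace the stored items near the end of the stream, with the ranks of new items interpolated from those of older ones.

**Multi-pass Lower Bounds.** Chakrabarti et al. (2008) proved a lower bound of the form $n^{2^{-O(p)}}$. Chakrabarti et al. (2016) improved it to the exponent in Table 1, and theirs is the closest result to our Theorem 2. From these papers we take the use of a tree whose pointers are encoded by numbers of small and large items, and the random division of the items among several players. We also use round elimination (Miltersen et al. 1998, Sen and Venkatesh 2008). Our new ingredient is to reveal certain residues that make the players' inputs exactly independent. Round elimination then applies directly to the random order, without an approximation step.

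### 2.2. Batched Elimination

Perchet et al. (2016) and Gao et al. (2019) studied bandit algorithms that eliminate arms in a few batches. Jia et al. (2023) observed that a prior with bounded density controls the number of survivors, and they revised the grid of batch sizes accordingly. They also subsample the arms and process cohorts of different ages simultaneously. Our algorithm has analogous features, although our proofs do not use their theorems. Wang et al. (2022) apply elimination to quantiles of a population of noisy arms, where the scarce resource is samples rather than memory.

## 3. Formulation

Let $X$ be a set of $n\ge8$ distinct numbers, called *items*. The *rank* of $y$ is $r(y):=|\{x\in X:x\le y\}|$. In particular, $r(-\infty)=0$ and $r(+\infty)=n$.

**Assumption 1 (Random Order).** The stream $x_1,\dots,x_n$ is a uniformly random permutation of $X$. Every pass reads the same permutation from left to right.

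The algorithm knows $n$, a target rank $k$ and an integer tolerance $\Delta\ge1$. It solves *$(k,\Delta)$-selection* if, for every $X$, it outputs an item $y$ with $|r(y)-k|<\Delta$ with probability at least $2/3$. Exact selection is the case $\Delta=1$. By symmetry, we assume $k\le(n+1)/2$. We also assume $\Delta\le k$, since otherwise the minimum is a valid answer.

Our upper bound counts *words*, each holding one item or $O(\log n)$ bits. Our lower bound counts *bits* and holds even for $X\subseteq\{1,\dots,2n\}$. For the lower bound, an algorithm has an $S$-bit state with $S\ge1$. It may update the state by arbitrary functions of the current item, the position, the pass and a free random string. Its output is a function of the final state and the random string.

**Definition 1 (Critical Memory).** We write
$$\Phi_p(k,\Delta):=\frac1\Delta\Big(\frac k\Delta\Big)^{\theta_p},\qquad\text{where}\quad\theta_p=\frac1{2^{p+1}-2}.$$

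## 4. Upper Bounds

We first explain informally where $\theta_p$ comes from. We then define the grid and the algorithm and state their guarantees. All proofs are in the E-Companion.

### 4.1. Counting Survivors

The algorithm maintains an interval $(\ell,u]$ that contains the target. We call the items in this interval *survivors*, whether or not they are stored.

Consider the median. Halfway through the first pass, sampling has reduced the number of survivors to $W_1\approx\sqrt n$. Suppose we store $s$ of them as *pivots*. Since the order is random, adjacent pivots are about $W_1/s$ ranks apart.

Halfway through the second pass, these pivots have been compared with every item, so their ranks are known exactly. To estimate the rank of another survivor, we only need to estimate the number of items between it and the preceding pivot. There are at most about $W_1/s$ such items, and half of them have been seen in the current pass. The error is therefore about $\sqrt{W_1/s}$. Repeating the argument suggests
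$$W_{j+1}\approx\sqrt{W_j/s}. \tag{1}$$
This has the same form as the recursion of Jia et al. (2023), in which the next confidence width is the square root of the ratio of survivors to budget.

The last pass succeeds if its survivors fit in memory, that is, if $W_p\lesssim s$. By (1), we have $sW_p\approx(s\sqrt n)^{2^{-(p-1)}}$. Setting this equal to $s^2$ gives $s\approx n^{\theta_p}$.

This argument looks only at the midpoint of each pass. An algorithm must control the survivors at all times, since the target may arrive early. It must also estimate the rank of a new pivot whose comparisons with earlier arrivals were missed. The grid below handles both issues.

### 4.2. The Two-sided Geometric Grid

Let $\nu$ be the largest power of two with $\nu\le n/3$. Let $D\le\nu$ be a power of two, which will be proportional to $\Delta$ up to logarithmic factors.

**Definition 2 (Two-sided Geometric Grid).** Let $t_0:=-\log_2\nu$ and $t_1:=\log_2D$. Split the positions $1,\dots,n$ into consecutive *batches* $B_{t_0},\dots,B_{t_1}$, where $|B_t|=\nu2^{-|t|}$ for $t\ne0$ and $B_0$ takes the remaining positions.

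Thus the batches double in size at the start of a pass and halve toward its end. We write $B_{<t}$, $B_{\le t}$, $B_{\ge t}$ and $B_{>t}$ for the corresponding unions. Let $r_t(y)$ be the number of items in $B_t$ that are at most $y$, and define $r_{\le t}(y)$ and $r_{>t}(y)$ in the same way.

**Definition 3 (Spacings and Confidence Widths).** Let $L:=\lceil12\ln n\rceil$ and $s:=\lceil\Phi_p(k,D)\rceil$. Define
$$\gamma_p:=(2LD)^2,\qquad\gamma_{j-1}:=(s\gamma_j)^2\quad\text{for } j=p,\dots,1.$$
The *spacing* and the *confidence width* for batch $t$ of pass $j$ are
$$g_{j,t}:=\gamma_j2^{-t},\qquad\delta_{j,t}:=20\sqrt{L\gamma_{j-1}}\,2^{-t}=20\sqrt L\,s\,g_{j,t}.$$

Both quantities halve from one batch to the next. Their ratio, which governs the number of new pivots, never changes.

### 4.3. The Pipelined Elimination Algorithm

We call the reading of $B_t$ in pass $j$ *phase* $(j,t)$, and we denote its pivot set by $P_{j,t}$. The *anchor* of $y$ in a set $P$ is the largest member of $P$ that is at most $y$.

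**Algorithm 1 (Pipelined Elimination).** Start with $\ell=-\infty$, $u=+\infty$ and $P_{0,t}=\{-\infty\}$ for all $t$. In pass $j=1,\dots,p$, set $P_{j,t_0}=\{\ell,u\}$ and do the following for $t=t_0,\dots,t_1$.

1. **Count.** While reading $B_t$, compute $r_t(y)$ for all $y\in P_{j,t}\cup P_{j-1,t}$.

2. **Resample.** If $t<t_1$, form $P_{j,t+1}$ by adding to $P_{j,t}$ all survivors in the first $\lceil8Ln/g_{j,t+1}\rceil$ positions of $B_t$.

3. **Estimate.** Call the members of $P_{j,t}\cap[\ell,u]$ *tested*. For each tested $y$, set $\hat r_{\le t}(y):=r_t(y)$ if $t=t_0$. If $t>t_0$, let $a$ be the anchor of $y$ in $P_{j,t-1}$ and set
$$\hat r_{\le t}(y):=\hat r_{\le t-1}(a)+\Big\lfloor\frac{|B_{<t}|}{|B_t|}\big(r_t(y)-r_t(a)\big)\Big\rfloor+r_t(y). \tag{2}$$
Then let $a'$ be the anchor of $y$ in $P_{j-1,t}$ and set
$$\hat r(y):=\hat r_{\le t}(y)+r_{>t}(a')+\Big\lfloor\frac{|B_{>t}|}{|B_t|}\big(r_t(y)-r_t(a')\big)\Big\rfloor. \tag{3}$$

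4. **Eliminate.** Replace $\ell$ by the largest tested $y$ with $\hat r(y)<k-\delta_{j,t}$, if there is one. Replace $u$ by the smallest tested $y$ with $\hat r(y)\ge k+\delta_{j,t}$, if there is one.

The term $r_{>t}(a')$ in (3) is known exactly. In the first pass it is zero. In a later pass, let $t'\le t$ be the first index with $a'\in P_{j-1,t'}$. The previous pass accumulated $\sum_{i\ge t'}r_i(a')$, and the current pass subtracts $r_{t'}(a'),\dots,r_t(a')$ as it recomputes them. Hence each pivot needs $O(1)$ words, and only the pivots of two consecutive passes are kept.

### 4.4. Breaking the $2^{-p}$ Exponent

The following proposition is the rigorous form of (1).

**Proposition 1 (Number of Survivors).** With probability at least $1-1/n$, the following hold in every phase $(j,t)$. At the start of the phase:

(i) $r(\ell)<k\le r(u)$;

(ii) $r(u)-r(\ell)\le10\delta_{j,t}$;

(iii) $\ell,u\in P_{j,t}$, and consecutive tested pivots differ in rank by at most $g_{j,t}$.

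In Step 3, every tested pivot $y$ satisfies:

(iv) $|\hat r_{\le t}(y)-r_{\le t}(y)|\le14(t-t_0)\sqrt{L\gamma_j}$ and $|\hat r(y)-r(y)|\le\delta_{j,t}$.

It remains to choose $D$ and the output. There are two regimes.

**Algorithm 2 (Selection).**

- **Large tolerance, $\Delta>60L^{5/2}$.** Run Algorithm 1 with the largest power of two $D$ such that $60L^{5/2}D<\Delta$. Among the finite tested pivots of the last phase, output one that minimizes $|\hat r_{\le t_1}(y)-k|$.
- **Small tolerance, $\Delta\le60L^{5/2}$.** Run Algorithm 1 with $D=1$. During pass $p$, also store each item that is a survivor when it arrives, and count the number $z$ of items that are at most $\ell$ when they arrive. Output the $(k-z)$-th smallest of these stored items.

The algorithm gives up if a step is undefined or if it would exceed the memory bound below.

**Theorem 1 (Memory of Pipelined Elimination).** For all $p\ge1$ and $1\le\Delta\le k\le(n+1)/2$, a deterministic comparison-based algorithm solves $(k,\Delta)$-selection with probability at least $1-1/n$, using at most $p$ passes and
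$$O\big((1+\Phi_p(k,\Delta))\log^8n\big)$$
words. For exact selection, $O(k^{\theta_p}\log^{7/2}n)$ words suffice. The implied constants are absolute.

## 5. Lower Bounds

We now show that Theorem 1 is optimal up to polylogarithmic factors, even among algorithms that do more than compare items.

**Theorem 2 (Memory Lower Bound).** Let $p\ge1$ and $1\le\Delta\le k\le(n+1)/2$. If a $p$-pass algorithm with $S$ bits solves $(k,\Delta)$-selection for all $n$-element subsets of $\{1,\dots,2n\}$, then
$$S\ge\frac{\Phi_p(k,\Delta)}{6200\,p^{7/2}}.$$

The proof runs recursion (1) backward. A hard instance consists of many smaller instances, each of size $N$, together with $M$ padding items that are either very small or very large. The number of large padding items determines which smaller instance contains the median.

We cut the stream into $p+1$ segments, each containing at least a fraction $\eta\approx1/\Delta$ of the items in expectation. The number of large padding items in one segment fluctuates by about $\sqrt{\eta M}$ or more. Until that segment is examined, at least about $\sqrt{\eta M}/N$ smaller instances remain plausible. If this number is much larger than $S$, the memory holds almost no information about the relevant one.

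It is therefore enough to take $M\approx\Delta(SN)^2$. Starting from $N\approx\Delta$ and repeating $p$ times gives a hard instance of size about $\Delta(S\Delta)^{2^{p+1}-2}$.

Combining the two theorems gives the following. In this corollary, items are integers of $O(\log n)$ bits and $n$ is sufficiently large.

**Corollary 1 (Optimal Trade-offs).**

(i) The memory needed for $(k,\Delta)$-selection in $p$ passes is $\tilde\Theta(1+\Phi_p(k,\Delta))$, uniformly in $p$. For the exact median it is $\tilde\Theta(n^{1/(2^{p+1}-2)})$.

(ii) With $\log^cn$ words, for any fixed $c\ge9$, the smallest achievable tolerance is $\tilde\Theta(k^{1/(2^{p+1}-1)})$.

(iii) With $w$ words, where $\log^5n\le w\le n$, the number of passes needed for the exact median is $\log_2(\log n/\log w)\pm O(1)$.

## 6. Conclusion and Future Directions

We determined the trade-off among passes, memory and accuracy for selection in random-order streams, up to polylogarithmic factors. One recursion, which also appears in the Bayesian analysis of batched elimination, explains both bounds. Three questions remain.

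1. **Logarithmic factors.** We have not optimized them. For fixed $p$, do $O(n^{\theta_p})$ words suffice to find the median with probability $2/3$?
2. **Constant memory.** Can a constant number of words achieve rank error $n^{1/(2^{p+1}-1)+o(1)}$ for $p\ge2$?
3. **Partially random orders.** Our algorithm is correct on every order that satisfies the discrepancy condition in Definition EC.1. It would be useful to know how the exponent changes when this condition is weakened.

---

# E-Companion

## EC.1. Proof of Proposition 1: Number of Survivors

### EC.1.1. Preliminaries

Since $3\nu\le n<6\nu$, the batches other than $B_0$ occupy fewer than $2\nu$ positions, so $|B_0|\ge\nu$. For every $t$, we therefore have
$$\frac{2^{-|t|}}6\le\frac{|B_t|}n\le2^{-|t|},\qquad|B_{\le t}|\le n\min\{1,2^t\},\qquad|B_{\ge t}|\le n\min\{1,2^{-t}\}. \tag{EC.1}$$
A pass has at most $2\log_2n\le L$ phases, and $L\ge24$ because $n\ge8$. Since $\gamma_j\ge\gamma_p$ and $2^t\le D$, for all $0\le j\le p$ we have
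$$\sqrt{\gamma_j}\,2^{-t}\ge2L,\qquad\gamma_j2^{-t}\,\frac{|B_t|}n\ge\frac{\gamma_p}{6D^2}=\frac{2L^2}3\ge16L. \tag{EC.2}$$
The second inequality shows that the positions used in Step 2 fit inside $B_t$.

Finally, $s^2\gamma_{j-1}=(s^2\gamma_j)^2$, so $s^2\gamma_0=(s^2\gamma_p)^{2^p}$. By the choice of $s$,
$$\gamma_0=(2sLD)^{1/\theta_p}(2LD)^2\ge\frac kD(2LD)^2\ge2kD. \tag{EC.3}$$

A *rank interval* is a possibly empty set of items with consecutive ranks. For a rank interval $E$ and an interval $A$ of positions, let $c(E,A)$ be the number of items of $E$ located in $A$.

**Definition EC.1 (Clean Event).** The stream is *clean* if for all such $E$ and $A$,
$$|c(E,A)-\mu|\le\sqrt{L\mu}+L,\qquad\text{where }\mu=|E||A|/n.$$

**Lemma EC.1 (Most Streams Are Clean).** The stream is clean with probability at least $1-1/n$.

*Proof.* The variable $c(E,A)$ is hypergeometric with mean $\mu$. Such a variable deviates from its mean by $x$ or more with probability at most $2\exp(-x^2/(2\mu+2x/3))$ (Janson et al. 2000, Theorems 2.1 and 2.10). For $x=\sqrt{L\mu}+L$ we have $x^2\ge L(\mu+x)$, so this probability is at most $2e^{-L/2}\le2n^{-6}$. A union bound over at most $n^4$ nonempty pairs $(E,A)$ completes the proof. ∎

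From now on we fix a clean stream. The rest of the analysis is deterministic, so reading the same order in every pass causes no difficulty. Two immediate consequences of the definition are
$$c(E,A)\le2\mu+2L,\qquad\text{and}\qquad c(E,A)>0\ \text{ if }\mu\ge4L. \tag{EC.4}$$

The next lemma bounds the error of extrapolating from one batch to the past and to the future.

**Lemma EC.2 (Extrapolation).** Let $\gamma\ge\gamma_p$, and let $E$ be a rank interval with $|E|\le\gamma2^{-t}$. Then
$$\Big|c(E,B_{<t})-\frac{|B_{<t}|}{|B_t|}c(E,B_t)\Big|\le4\sqrt{6L\gamma},\qquad\Big|c(E,B_{>t})-\frac{|B_{>t}|}{|B_t|}c(E,B_t)\Big|\le4\sqrt{6L\gamma}\,2^{-t}.$$

*Proof.* Write $g=\gamma2^{-t}$. Let $A$ be an interval of positions and let $H\ge\max\{|A|,|B_t|\}$. By (EC.2), $L\le\sqrt{Lg|B_t|/n}$. Since the stream is clean,
$$\Big|c(E,A)-\frac{|E||A|}n\Big|\le2\sqrt{\frac{LgH}n}\le2H\sqrt{\frac{Lg}{n|B_t|}}$$
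and
$$\frac{|A|}{|B_t|}\Big|c(E,B_t)-\frac{|E||B_t|}n\Big|\le2H\sqrt{\frac{Lg}{n|B_t|}}.$$
Adding these bounds and using (EC.1) gives
$$\Big|c(E,A)-\frac{|A|}{|B_t|}c(E,B_t)\Big|\le\frac{4H}n\sqrt{6L\gamma}\,\max\{1,2^{-t}\}.$$
For $A=B_{<t}$, take $H=n\min\{1,2^t\}$. For $A=B_{>t}$, take $H=n\min\{1,2^{-t}\}$. ∎

### EC.1.2. The Induction

We prove (i)–(iv) by induction over the phases in chronological order. Note that the interval $[\ell,u]$ never grows.

**First phase of a pass.** Claim (i) holds initially, and we show below that Step 4 preserves it. Claims (ii) and (iii) hold because $P_{j,t_0}=\{\ell,u\}$ and $\delta_{j,t_0}\ge g_{j,t_0}=\gamma_j\nu\ge n$.

Now suppose that (i)–(iii) hold in phase $(j,t)$ and that (i)–(iv) hold in all earlier phases. Let $y$ be a tested pivot.

**Error from the past.** If $t=t_0$, then $\hat r_{\le t}(y)$ is exact. Otherwise, $y$ lies in the closed interval of phase $(j,t-1)$, whose endpoints belong to $P_{j,t-1}$. So the anchor $a$ was tested in that phase, and (iii) for that phase gives $r(y)-r(a)\le2\gamma_j2^{-t}$.

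For $E=X\cap(a,y]$ we have
$$r_{\le t}(y)=r_{\le t-1}(a)+c(E,B_{<t})+r_t(y).$$
Compare this with (2), and apply Lemma EC.2 with $\gamma=2\gamma_j$. The error at $y$ exceeds the error at $a$ by at most $4\sqrt{12L\gamma_j}+1\le14\sqrt{L\gamma_j}$. This proves the first part of (iv). By (EC.2), this error is at most
$$14L\sqrt{L\gamma_j}\le7\sqrt L\,\gamma_j2^{-t}\le\delta_{j,t}/2. \tag{EC.5}$$

**Error from the future.** We claim that $r(y)-r(a')\le\gamma_{j-1}2^{-t}$. For $j\ge2$, this follows from (iii) for phase $(j-1,t)$, whose closed interval contains $y$. For $j=1$, we have $a'=-\infty$, and (i) and (ii) give
$$r(y)\le k+200\sqrt{L\gamma_0}\,2^{-t}.$$
The first term is at most $\gamma_02^{-t}/2$ by (EC.3). So is the second, because $\sqrt{\gamma_0}=s\gamma_1\ge4L^2\ge400\sqrt L$. This proves the claim.

For $E'=X\cap(a',y]$ we have $r_{>t}(y)=r_{>t}(a')+c(E',B_{>t})$. By Lemma EC.2 and (EC.2), the last two terms of (3) estimate $r_{>t}(y)$ with error at most
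$$4\sqrt{6L\gamma_{j-1}}\,2^{-t}+1\le10\sqrt{L\gamma_{j-1}}\,2^{-t}=\delta_{j,t}/2.$$
Together with (EC.5), this proves (iv).

**Number of survivors.** Let $\ell'$ and $u'$ be the endpoints after Step 4, and write $\delta=\delta_{j,t}$ and $g=g_{j,t}$. By (i) and (iv), $r(\ell')<k\le r(u')$. Hence (i) is preserved.

Since $\ell'<u$, there is a next tested pivot $y$ above $\ell'$. By the choice of $\ell'$, we have $\hat r(y)\ge k-\delta$. Then (iv) and (iii) give $r(\ell')\ge k-2\delta-g$. Symmetrically, $r(u')\le k+2\delta+g$. Therefore, for $t<t_1$,
$$r(u')-r(\ell')\le4\delta+2g\le5\delta=10\delta_{j,t+1},$$
which is (ii) for the next phase.

**Spacing of the pivots.** Let $t<t_1$. Suppose that two consecutive members of $P_{j,t+1}\cap[\ell,u]$ differ in rank by more than $g_{j,t+1}$. Since $g_{j,t+1}\ge2$, the items strictly between them form a rank interval $E$ of survivors with $|E|\ge g_{j,t+1}/2$.

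The positions $A$ used in Step 2 then satisfy $|E||A|/n\ge4L$. By (EC.4), some item of $E$ was added to $P_{j,t+1}$, a contradiction. Since $\ell',u'\in P_{j,t}\subseteq P_{j,t+1}$, claim (iii) holds in the next phase. ∎

## EC.2. Proof of Theorem 1: The Main Upper Bound

We may assume $p\le\lceil\log_2\log_2n\rceil$. At that number of passes we already have $k^{\theta_p}\le2$, so further passes can be left unused. Each $\gamma_j$ then has $O(\log^2n)$ bits. In both regimes of Algorithm 2,
$$D\le\nu\qquad\text{and}\qquad D\ge\frac{\Delta}{120L^{5/2}}.$$
Fix a clean stream, so that (i)–(iv) hold.

Consider Step 2 of any phase. By (ii), the quantity $\mu$ for the survivors and the sampled positions satisfies
$$\mu\le10\delta_{j,t}\cdot\frac{16L}{g_{j,t}}+1=3200\,sL^{3/2}+1.$$
By (EC.4), each phase adds $O(sL^{3/2})$ pivots. Hence Algorithm 1 uses $O(sL^{5/2})$ words.

**Case 1: Large tolerance.** In the last phase $r_{\le t_1}=r$. By (iv), $\hat r_{\le t_1}$ estimates the rank of each tested pivot within $14L\sqrt{L\gamma_p}=28L^{5/2}D$.

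By (i) and (iii), two consecutive tested pivots have ranks on either side of $k$, and both are within $g_{p,t_1}=4L^2D$ of it. At least one of them is finite, because $g_{p,t_1}<n$. The output therefore has rank error at most
$$4L^2D+56L^{5/2}D\le60L^{5/2}D<\Delta.$$

**Case 2: Small tolerance.** By (i), the target is always a survivor, so it is stored. The $z$ counted items are smaller than the target, and all other unstored items are larger. Hence the output is exact. By (ii), (EC.1) and (EC.4), the number of items stored in phase $(p,t)$ is at most
$$20\delta_{p,t}2^{-|t|}+2L\le400\sqrt L\,s\gamma_p+2L=O(sL^{5/2}).$$
The total memory is $O(sL^{7/2})$, where $s=\lceil k^{\theta_p}\rceil$. This proves the bound for exact selection.

Finally, since $\theta_p\le1/2$, in both cases
$$s\le1+(120L^{5/2})^{3/2}\,\Phi_p(k,\Delta).$$
The memory is therefore $O(sL^{7/2})=O\big((1+\Phi_p(k,\Delta))L^8\big)$. ∎

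## EC.3. Proof of Theorem 2: The Lower Bound

Fix $p$, $\Delta$ and $S$, and set
$$C:=pS,\qquad\eta:=\frac1{20p\Delta},\qquad\kappa:=\frac{2(20p)^4C^2}\eta.$$
Note that $\kappa$ is an integer. Define odd integers by
$$N_0:=2\Delta-1,\qquad N_h:=(2\kappa N_{h-1}+1)N_{h-1}.$$

### EC.3.1. The Hard Instance

An instance of height $h$ has $N_h$ *slots*. Each slot carries a bit, which selects one of two values reserved for that slot. These pairs of values partition $\{1,\dots,2N_h\}$.

**Definition EC.2 (Random Instance).** An instance of height $0$, called a *leaf*, has a uniformly random bit $b$. All its slots carry $b$, and slot $i$ has value $i+bN_0$. Its *answer* is $b$.

For $h\ge1$, write $N=N_{h-1}$ and $K=\kappa N$. An instance of height $h$ has the following independent parts:

- $K+1$ instances of height $h-1$, called *children* and numbered $0,\dots,K$;
- $KN$ *padding slots*, whose bit vector is uniform among those with sum divisible by $N$.

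The range $\{1,\dots,2N_h\}$ is divided, in increasing order, into $KN$ low values, $K+1$ segments of length $2N$, and $KN$ high values. Child $c$ is translated into segment $c$. The $i$-th padding slot takes the $i$-th high value if its bit is $1$, and the $i$-th low value otherwise.

The *pointer* $J\in\{0,\dots,K\}$ is the sum of the padding bits divided by $N$. The *answer* of the instance is the answer of child $J$.

**Lemma EC.3 (Selection Reveals the Answer).** If an item's rank differs from $(N_h+1)/2$ by less than $\Delta$, then the bit of its slot equals the answer.

*Proof.* The claim is clear for $h=0$. For $h\ge1$, there are $(K-J)N$ padding items and $JN$ items of other children below child $J$. So exactly $KN$ items lie below child $J$, and exactly $KN$ lie above it. The $2\Delta-1$ central items of the instance are therefore those of child $J$, and the claim follows by induction. ∎

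### EC.3.2. A Communication Game

There are $p+1$ players, numbered $0,\dots,p$. Each slot receives an *owner*, independently of everything else. The owner is player $i$ with probability $\eta$ for each $i\ge1$, and player $0$ otherwise. A player's input consists of the bits of her slots.

View the instance as a tree whose internal nodes hold the padding slots. The *public information* $R$ consists of:

- the owners of all slots;
- for each node of height $h'\ge1$ and each player, the sum of her padding bits at that node modulo $N_{h'-1}$;
- the bit of each leaf that has a slot not owned by player $0$.

**Lemma EC.4 (Conditional Independence).** Given $R$, the bit vectors indexed by pairs (node, player) are mutually independent. At an internal node, each player's vector is uniform among those with her announced residue.

*Proof.* Different nodes are independent, and $R$ consists of separate information about each node. At an internal node, the announced residues already imply the divisibility constraint. Hence the conditional law is uniform on a product set. At a leaf, either the bit is public or player $0$ owns all the slots. ∎

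**Definition EC.3 (Staged Protocol).** For $0\le h\le p$, an *$h$-protocol* has stages $h,h-1,\dots,0$. In stage $i$, player $i$ is silent. The other players write messages on a shared board, in a fixed order and with fixed lengths totaling at most $C$ bits. Each message depends only on $R$, the board and its writer's input. The final guess depends only on $R$ and the board.

Let $V_h(R)$ be the largest probability, given $R$, that an $h$-protocol guesses the answer of an instance of height $h$. Write $v_h:=\mathbb E[V_h(R)]$. Random coins do not increase $V_h(R)$, since they can be fixed at their best values.

If player $0$ owns a whole leaf, then a $0$-protocol learns nothing about its bit. Therefore
$$v_0\le\frac12+\frac12N_0\,p\eta\le0.55. \tag{EC.6}$$

### EC.3.3. Removing One Stage

We first show that a residue leaves the pointer uncertain.

**Lemma EC.5 (Residues Reveal Little).** Let $Y\sim\mathrm{Bin}(M,1/2)$ with $M\ge1$. Conditioned on any possible residue of $Y$ modulo $N$, each value of $Y$ has probability at most $2N/\sqrt M$.

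*Proof.* We may assume $\sqrt M\ge2N$. The mass function $f$ of $Y$, extended by zero to all integers, is unimodal with $\max f\le M^{-1/2}$. For $\rho<\rho'<\rho+N$,
$$\mathbb P[Y\equiv\rho']-\mathbb P[Y\equiv\rho]=\sum_{i\in\mathbb Z}\big(f(\rho'+iN)-f(\rho+iN)\big)\le\max f,$$
because the terms are increments of $f$ over disjoint intervals. Some residue has probability at least $1/N$. Hence every residue has probability at least $1/N-M^{-1/2}\ge1/(2N)$, and the claim follows. ∎

**Lemma EC.6 (Round Elimination).** For $1\le h\le p$, we have $v_h\le v_{h-1}+\frac1{10p}$.

*Proof.* Fix $R$ and an optimal deterministic $h$-protocol. Until Step 3, all probabilities are conditional on $R$. We use the following notation.

- $Z_i$ is the vector of player $i$'s padding bits at the root. We write $Z=(Z_0,\dots,Z_p)$, and $Z_{-h}$ omits $Z_h$.
- $M$ is the number of padding slots at the root that player $h$ owns, and $N=N_{h-1}$.
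- $T_c$ is the collection of all bits in child $c$. Its law is $Q_c$, and its public information is $R_c$.
- $\Pi$ is the transcript of stage $h$.
- $Q_c^{\pi,z}$ is the law of $T_c$ given $(\Pi,Z)=(\pi,z)$.

**Step 1: Restricting to one child.** Fix a possible value $(\pi,z)$. It determines the pointer, say $J=c$. The event $\{\Pi=\pi,Z=z\}$ is an intersection of events that each involve one player's input. By Lemma EC.4, the inputs remain independent given this event.

We construct an $(h-1)$-protocol for child $c$. Each player receives her part of $T_c$. She privately samples the rest of her input from its conditional law given that part and $(\pi,z)$, choosing arbitrarily if the condition has probability zero. The players then run the remaining stages with $\pi$ on the board.

If $T_c\sim Q_c^{\pi,z}$, then by independence the completed inputs have exactly the conditional law of the original inputs. If $T_c\sim Q_c$, the new protocol succeeds with probability at most $V_{h-1}(R_c)$. Hence
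$$\mathbb P[\text{success}\mid\Pi=\pi,Z=z]\le V_{h-1}(R_c)+\mathrm{TV}(Q_c^{\pi,z},Q_c). \tag{EC.7}$$

**Step 2: The transcript says little about that child.** Player $h$ is silent in stage $h$, so $\Pi$ is a function of $(Z_{-h},T_0,\dots,T_K)$. By Lemma EC.4, $Z_h$ is independent of these variables. It follows that $Q_c^{\pi,z}$ does not depend on $z_h$, and that $J$ and $\Pi$ are independent given $Z_{-h}$.

Fix a value $\zeta$ of $Z_{-h}$. The pointer is then an injective function of the sum of $Z_h$. If $M\ge1$, Lemma EC.5 gives
$$\mathbb P[J=c\mid Z_{-h}=\zeta]\le2N/\sqrt M\qquad\text{for every }c.$$
Given $Z_{-h}=\zeta$, the children are still independent with laws $Q_c$. Their mutual informations with the transcript, in nats, therefore satisfy
$$\sum_cI(T_c;\Pi\mid Z_{-h}=\zeta)\le H(\Pi\mid Z_{-h}=\zeta)\le C.$$
Consequently,
$$\mathbb E\big[\mathrm{KL}(Q_J^{\Pi,Z}\,\|\,Q_J)\mid Z_{-h}=\zeta\big]=\sum_c\mathbb P[J=c\mid Z_{-h}=\zeta]\;I(T_c;\Pi\mid Z_{-h}=\zeta)\le\frac{2NC}{\sqrt M}.$$
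By the inequalities of Pinsker and Jensen,
$$\mathbb E\big[\mathrm{TV}(Q_J^{\Pi,Z},Q_J)\big]\le\Big(\frac{NC}{\sqrt M}\Big)^{1/2}. \tag{EC.8}$$

**Step 3: Averaging over $R$.** The variable $M$ is binomial with mean $\eta\kappa N^2=2(20p)^4C^2N^2$. By Chebyshev's inequality, it is below half its mean with probability at most $4/\mathbb E[M]\le1/(20p)$. On that event we bound the total variation by $1$. Otherwise, the right side of (EC.8) is at most $1/(20p)$.

The pointer is independent of the children and their owners, so $\mathbb E[V_{h-1}(R_J)]=v_{h-1}$. Averaging (EC.7) completes the proof. ∎

By (EC.6) and Lemma EC.6,
$$v_p\le0.65<2/3. \tag{EC.9}$$

### EC.3.4. From Algorithms to Protocols

Suppose that an $S$-bit algorithm solves $(k,\Delta)$-selection in $p$ passes, and that
$$6200\,p^{7/2}S\Delta\le(k/\Delta)^{\theta_p}.$$
We derive a contradiction.

**Size of the instance.** We have $N_h\le3\kappa N_{h-1}^2$ and
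$$6\kappa\Delta=12\cdot20^5p^7S^2\Delta^2\le(6200\,p^{7/2}S\Delta)^2.$$
Therefore
$$N_p\le N_0(3\kappa N_0)^{2^p-1}<2\Delta\,(6200\,p^{7/2}S\Delta)^{2^{p+1}-2}\le2k.$$
Take a random instance of height $p$. Add $k-(N_p+1)/2$ slots with fixed smaller values and $n-k-(N_p-1)/2$ slots with fixed larger values. Both numbers are nonnegative, since $N_p\le2k-1$ and $k\le(n+1)/2$. After translation, we obtain $n$ distinct items in $\{1,\dots,2n\}$, and the median of the instance has rank $k$.

**Order of the stream.** Give the slots independent uniform timestamps in $[0,1]$, independent of the bits, and order the stream by timestamp. For every choice of the bits, this order is uniformly random.

Divide $[0,1]$ into consecutive intervals of lengths $1-p\eta,\eta,\dots,\eta$, and assign them to players $0,1,\dots,p$. The resulting owners have the required law, and each player holds a contiguous segment of the stream. Given $R$, the timestamps and the algorithm's random string are independent of the bits. They may therefore serve as public coins.

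**Simulation.** The players take turns in the order $0,1,\dots,p$, repeated $p$ times. In each turn, a player runs the algorithm on her segment and writes its $S$-bit state on the board.

Divide these $p(p+1)$ turns into $p+1$ groups of $p$ consecutive turns, numbered $i=0,\dots,p$. Each group writes $pS=C$ bits. Group $i$ omits exactly one player, whose number is congruent to $ip+p$ modulo $p+1$. This is player $p-i$. The simulation is thus a $p$-protocol.

The value output by the algorithm identifies a slot and its bit. By Lemma EC.3, guessing this bit is correct with probability at least $2/3$. This contradicts (EC.9). ∎

## EC.4. Proof of Corollary 1: Optimal Trade-offs

**Part (i).** If $p\ge\log_2\log_2n$, then $\Phi_p(k,\Delta)\le2$, and Theorem 1 alone gives the claim. Otherwise, $p^{7/2}$ is at most polylogarithmic in $n$, and Theorems 1 and 2 match.

**Part (ii).** Let $\Delta^*=k^{1/(2^{p+1}-1)}$. Then $\Phi_p(k,\Delta)=(\Delta^*/\Delta)^{1+\theta_p}$. By Theorem 1, tolerance $\lceil\Delta^*\rceil$ is achievable with $O(\log^8n)$ words. By part (i), polylogarithmic memory forces $\Delta^*/\Delta$ to be at most polylogarithmic.

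**Part (iii).** Since $\log^{7/2}n\le w^{0.7}$, the exact algorithm of Theorem 1 fits in $w$ words once $n^{\theta_p}\le w^{1/4}$. This holds for some $p\le\log_2(\log n/\log w)+O(1)$.

Conversely, suppose that $p$ passes suffice. If $p\ge\log_2\log_2n$, the lower bound is immediate. Otherwise, Theorem 2 with $S=O(w\log n)$ gives $(n/2)^{\theta_p}\le w^3$ for large $n$. Hence $2^{p+1}\ge\log(n/2)/(3\log w)$, as required. ∎
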